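# Attitude Estimation Under Worst-Case Timing of Intermittent and Multi-Rate Vector Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the arrival times of exact vector measurements can, by themselves, defeat an almost globally convergent attitude observer. For the non-switching multi-rate observer of Wang and Tayebi, they can. Each sampling schedule fails only on a null set of initial states. However, for every tuning and any nonzero sampling jitter, the states that fail for some admissible schedule contain an open set. We then find the sharp tuning-independent recovery radius when the vector estimates start at their reference values. It equals the smallest angle $\alpha$ between two distinct reference lines. With two vectors and any tuning, each error in an explicit set of normalized volume $(\alpha^2+(\pi-\alpha)^2)/(2\pi^2)\ge 1/4$ is driven to $180^\circ$ by a suitable pair of sampling periods. Finally, we design an observer on $SO(3)\times\mathbb R^3$ with a continuous attitude estimate and one exceptional null set for all admissible schedules. All results assume noise-free measurements and an unbiased gyro.

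## I. Introduction

The attitude of a rigid body is determined by body-frame observations of two non-collinear known directions [2]. Complementary filters on $SO(3)$ combine such observations with a gyro and achieve almost global asymptotic stability (AGAS) [3]. A continuous time-invariant vector field on $SO(3)$ cannot do better [4], while switching designs can achieve global stability [5].

When the directions are sampled at different and irregular rates, the gyro has to bridge the gaps. Khosravian et al. place an output predictor ahead of a continuous observer [6]. Berkane and Tayebi correct the attitude estimate by a jump at each sample [7], and a discrete variational design is given in [8]. Wang and Tayebi let auxiliary vector estimates absorb the jumps, so that the attitude estimate stays continuous [1]. They propose an AGAS observer and a second observer with an additional switching variable. The analysis of the first uses almost global input-to-state stability [9], [10]. Related cascades appear in [11], [12].

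In this type of analysis, the exceptional set may depend on the input to the attitude subsystem. That input depends on the sampling times, which the timer model of [13] leaves undetermined. One initial state therefore has a continuum of solutions, and the exceptional sets of the different schedules need not have a null union. Suitably chosen measurement errors are known to prevent convergence [15], [16]. Here every measurement is exact and is used without delay. Only the sampling instants vary.

We study this effect for the first observer of [1]. To our knowledge, it has not been quantified before. The contributions are as follows.

1) *Dependence on the schedule:* We describe the region of attraction of each schedule exactly. For every tuning and any nonzero jitter, no null set contains all the exceptional initial states. Thus the convergence claim of [1, Theorem 1] holds when the schedule is fixed first, and fails when it is read as a claim about all solutions of the hybrid system.

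2) *Sharp recovery radius:* Suppose that the vector estimates start at their reference values. Then every attitude error of angle at most $\alpha$ is corrected, for any number of vectors, any tuning and any admissible schedule. For no family of vectors can $\alpha$ be replaced by a larger tuning-independent constant.

3) *Size of the vulnerable set:* With this initialization and two vectors, at least one quarter of $SO(3)$ consists of errors that some periodic schedule drives to $180^\circ$. The periods depend on the error and on the tuning.

4) *A schedule-independent design:* We give an observer of dimension six, with smooth flow and jump maps and a continuous attitude estimate, whose exceptional set is the same for all schedules.

Sections II and III fix the notation and the problem. Section IV analyzes the observer of [1], and Section V presents the new one. Section VI contains examples. The proofs are in the appendices.

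## II. Preliminary Material

### A. Notations and Definitions

We identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the pure quaternions, so that $xy=-x^\top y+x\times y$ for $x,y\in\mathbb R^3$. The quaternion $1$, viewed as a vector, is $e_0$. We write $q^*$ for the conjugate, $\langle p,q\rangle=\operatorname{Re}(p^*q)$ for the inner product, and $x^\times y=x\times y$.

A quaternion $q\neq0$ defines the rotation $\mathcal R(q)x=qxq^{-1}$. Its angle $\vartheta(\mathcal R(q))\in[0,\pi]$ satisfies $\cos(\vartheta/2)=|\operatorname{Re}q|/\|q\|$. Every rotation of angle $\vartheta<\pi$ equals $\mathcal R(1+g)$ for a unique Rodrigues vector $g\in\mathbb R^3$. One has $\|g\|=\tan(\vartheta/2)$ and

$$
\mathcal R(1+g)=I_3+\frac{2}{1+\|g\|^2}\left(g^\times+(g^\times)^2\right).\tag{1}
$$

The Haar probability measure $\mu$ on $SO(3)$ is the image of the uniform measure on $\mathbb S^3$.

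For $c,r\in\mathbb R^3$, define the symmetric operator $L(c,r)z:=-czr$ on $\mathbb R^4$. It is bilinear in $(c,r)$. If $\|r\|=1$ and $c=\mathcal R(q)r$, then

$$
P(c,r):=\tfrac12\left(I_4+L(c,r)\right)
$$

is the orthogonal projection onto $\{z:zr=cz\}=\operatorname{span}\{q,qr\}$.

### B. Hybrid Systems Framework

As in [1], [13], sensor $i$ has a timer $\tau_i\in[0,T_M^i]$. It obeys $\dot\tau_i=-1$ and is reset at zero to any value in $[T_m^i,T_M^i]$. The estimation errors and the timers form a hybrid system in the sense of [14]. The initial timer values determine only the first arrival times.

We call an observer *strongly AGAS* if its zero-error set is stable and, outside a null set of initial errors and timer values, **every** maximal solution converges to that set. Solutions are indexed by ordinary time, and a superscript $0$ denotes the initial value before any jump.

## III. Problem Statement

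Consider the kinematics and measurements

$$
\dot R=R\omega^\times,\qquad b_i=R^\top r_i,\quad i=1,\dots,N.\tag{2}
$$

The angular velocity $\omega$ is available at all times, and $b_i$ is available at times $t_1^i<t_2^i<\cdots$. The known constant vectors $r_i$ have unit length, which can be arranged by rescaling. We use the two assumptions of [1] throughout.

**Assumption 1.** The vectors $r_1,\dots,r_N$ are not all collinear.

**Assumption 2.** There are constants $0<T_m^i\le T_M^i<\infty$ with $0\le t_1^i\le T_M^i$ and $T_m^i\le t_{k+1}^i-t_k^i\le T_M^i$ for all $i,k$.

A family $\{t_k^i\}$ satisfying these bounds is an *admissible schedule*. Define

$$
\alpha:=\min\left\{\arccos|r_i^\top r_j|:\ r_i\times r_j\ne0\right\}\in(0,\pi/2].
$$

The first observer of [1] is

$$
\begin{aligned}
&\dot{\hat R}=\hat R(\omega+k_o\hat R^\top\sigma_R)^\times,\qquad \sigma_R=\sum_{i=1}^N\rho_i\,\hat r_i\times r_i,\\
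&\begin{cases}\dot{\hat r}_i=k_o\sigma_R^\times\hat r_i,& t\ne t_k^i,\\ \hat r_i^+=\hat r_i+k_r(\hat Rb_i-\hat r_i),&t=t_k^i.\end{cases}
\end{aligned}\tag{3}
$$

A *tuning* is a choice of $k_o>0$, $0<k_r<1$ and $\rho_i>0$. The errors are $\tilde R=R\hat R^\top$ and $\tilde r_i=r_i-\tilde R\hat r_i$. We say that a solution is *trapped* if $\vartheta(\tilde R(t))\to\pi$.

Our objectives are to determine when some schedule traps (3), and to design a strongly AGAS observer with a continuous attitude estimate.

**Remark 1.** The initial condition $\hat r_i^0=r_i$ is the one used in the simulations and experiments of [1]. It also arises during operation. If the observer has converged and the body makes a rotation between samples that the gyro misses, then $\hat r_i=r_i$ still holds, while $\tilde R$ is arbitrary.

## IV. Convergence Under Worst-Case Sampling

### A. Dependence on the Schedule

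From (2) and (3), one obtains

$$
\dot{\tilde R}=-k_o\tilde R\sigma_R^\times,\qquad \tilde r_i(t)=a_i(t)\tilde r_i^0,\qquad a_i(t):=(1-k_r)^{\#\{k:\,t_k^i\le t\}}.\tag{4}
$$

Put $c_i:=\tilde R\hat r_i=r_i-a_i\tilde r_i^0$, and let $\Phi(t,s)$ be the transition matrix of the linear system

$$
\dot z=H(t)z,\qquad H(t):=\frac{k_o}{2}\sum_{i=1}^N\rho_i\left(L(c_i(t),r_i)-I_4\right).\tag{5}
$$

**Proposition 1.** *Fix a tuning, an admissible schedule and $\tilde r^0\in\mathbb R^{3N}$. The limit $\ell:=\lim_{t\to\infty}\Phi(t,0)^\top e_0$ exists and is nonzero. If $\tilde R^0=\mathcal R(q)$, then $\tilde R(t)=\mathcal R(\Phi(t,0)q)$, and:*

1. *if $\langle\ell,q\rangle\ne0$, then $(\tilde R,\tilde r)\to(I_3,0)$ exponentially;*
2. *if $\langle\ell,q\rangle=0$, then the solution is trapped.*

*Proof.* See Appendix A. ∎

**Remark 2.** The linear lift is classical. Up to scaling and a shift, $H$ is Davenport's matrix [17], and the normalized flow is a Rayleigh quotient gradient flow [18]. Explicit solutions of complementary filters with continuous measurements appear in [19]. What matters here is how $\ell$ moves with the schedule.

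**Theorem 1.** *Consider the observer (3) with any tuning.*

1. *For each admissible schedule, the errors converge from all $(\tilde R^0,\tilde r^0)$ outside a null set.*
2. *Suppose that $T_m^i<T_M^i$ for some $i$, and fix the first arrival times. For almost every $\tilde r^0$, there is a nonempty open set of errors $\tilde R^0$, each of which is trapped by an admissible schedule with these first arrival times. The observer is not strongly AGAS.*

*Proof.* See Appendix B. ∎

**Remark 3.** In [1, Theorem 1], the matrix $\sum_i\rho_ir_ir_i^\top$ is assumed positive definite with distinct eigenvalues. Both parts of Theorem 1 hold with or without this assumption. The theorem does not concern the switching observer of [1, Section V].

### B. Recovery Radius

We now take $\hat r_i^0=r_i$ and ask which attitude errors are corrected under every schedule.

**Theorem 2.** *Consider (3) with any $N\ge2$, any tuning and any admissible schedule. Suppose that $\hat r_i^0=r_i$ for all $i$ and that $\vartheta_0:=\vartheta(\tilde R^0)\le\alpha$. Then $(\tilde R,\tilde r)\to(I_3,0)$ exponentially, and*

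$$
\vartheta(\tilde R(t))\le\frac{\pi+\vartheta_0}{2}\le\frac{3\pi}{4}\qquad\text{for all }t\ge0.\tag{6}
$$

*Proof.* See Appendix C. ∎

**Remark 4.** Up to a shift, $H(t)$ is a nonnegative combination of $2N$ projections. Half of them represent the true attitude and half represent the initial estimate. The proof constructs one polyhedral cone that all of them preserve.

To prove sharpness, consider two non-collinear vectors $r_1,r_2$. Let $\mathcal X\subset SO(3)$ be the open set of rotations $\mathcal R(1+g)$ that satisfy the following conditions, after possibly changing the sign of either vector and exchanging the two:

$$
\begin{gathered}
s_1:=g^\top r_1>0,\qquad s_2:=g^\top r_2>0,\\
d:=r_1^\top r_2+g^\top(r_2\times r_1)>\max\{s_1/s_2,\ s_2/s_1\}.
\end{gathered}\tag{7}
$$

This set does not depend on the tuning.

**Theorem 3.** *Let $N=2$. Then*

$$
\mu(\mathcal X)=\frac{\alpha^2+(\pi-\alpha)^2}{2\pi^2}\ge\frac14,\qquad \inf_{Q\in\mathcal X}\vartheta(Q)=\alpha.\tag{8}
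$$

*Consider (3) with any tuning, $\hat r_i^0=r_i$, and periodic schedules $t_k^i=kT_i$.*

1. *Each $\tilde R^0\in\mathcal X$ is trapped by some periods $T_1,T_2>0$.*
2. *For each $\tilde R^0\in\mathcal X$, there is a nonempty open set of periods for which $\vartheta(\tilde R(t))=\pi$ at some finite time.*
3. *Let $\mathcal U\subset\mathcal X$ be nonempty and open, and let $\varepsilon>0$. There are bounds with $T_M^i=(1+\varepsilon)T_m^i$ such that every error in some nonempty open subset of $\mathcal U$ is trapped by an admissible periodic schedule.*

**Corollary 1.** *For any family of $N\ge2$ vectors satisfying Assumption 1 and any $\alpha'>\alpha$, there are a tuning, a periodic schedule and an error of angle less than $\alpha'$ for which the solution of (3) with $\hat r_i^0=r_i$ is trapped.*

*Proof.* See Appendix D for both statements. ∎

**Remark 5.** The leading eigenvector of $H$ solves Wahba's problem for the current vector estimates. Followed continuously, it can end at $e_0$ or at $-e_0$, depending on which sensor is updated faster. This is an instance of the eigenvector sign change of Herzberg and Longuet-Higgins [20]. Permanent trapping occurs at the boundary between the two outcomes and requires exact timing. The passage through $180^\circ$ in item 2 does not.

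## V. Hybrid Observer with Strong AGAS Guarantees

### A. Observer Design

We replace the $N$ vector estimates by one vector $v\in\mathbb R^3$. It stores the correction that has been computed but not yet applied to $\hat R$. Each measurement is compared with the fully corrected attitude $\mathcal R(1+v)\hat R$. With $k_o>0$ and $0<k_r<1$, the observer is

$$
\begin{aligned}
&\dot{\hat R}=\hat R(\omega+k_o\hat R^\top\sigma_v)^\times,\qquad \sigma_v=\frac{2v}{1+\|v\|^2},\\
&\begin{cases}\dot v=-k_ov,&\text{between samples},\\[2pt] v^+=\dfrac{v+w_i+w_i\times v}{1-w_i^\top v},&t=t_k^i,\end{cases}
\end{aligned}\tag{9}
$$

where

$$
w_i=\frac{\kappa\,m_i\times r_i}{1+\kappa\,m_i^\top r_i},\qquad m_i=\mathcal R(1+v)\hat Rb_i,\qquad \kappa=\frac{k_r}{1+\|v\|^2}.\tag{10}
$$

Simultaneous measurements are processed one after another, in any order. The estimate $\hat R$ is continuous, and its correction rate is at most $k_o$. The design does not use the bounds $T_m^i,T_M^i$.

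### B. Stability Analysis

Define $E:=\tilde R\,\mathcal R(1+v)^\top$ and the null set

$$
\mathcal N:=\{(\tilde R,v)\in SO(3)\times\mathbb R^3:\ \vartheta(E)=\pi\}.
$$

Outside $\mathcal N$, let $g_E$ be the Rodrigues vector of $E$.

**Theorem 4.** *The maps in (9)–(10) are everywhere defined and smooth. For every admissible schedule, the following hold.*

1. *Both $\mathcal N$ and its complement are forward invariant.*
2. *Outside $\mathcal N$,*
$$
\|g_E(t)\|+\|v(t)\|\le Ce^{-\lambda t}\left(\|g_E^0\|+\|v^0\|\right).\tag{11}
$$
*The constants $C,\lambda>0$ depend only on the gains, the vectors $r_i$, the bounds in Assumption 2 and an upper bound on $\|v^0\|$.*
3. *If $v^0=0$, then $\vartheta(\tilde R(t))\le\vartheta(\tilde R^0)$ for all $t\ge0$.*

*In particular, the observer is strongly AGAS.*

*Proof.* See Appendix E. ∎

**Remark 6.** The corrected attitude follows a predict-update scheme of the type introduced in [7], where a separate smoothing algorithm is also proposed. In (9), the continuous estimate is part of the analyzed system. The state-dependent gain $\kappa$ keeps the pending correction below a half turn, so the smoothing creates no further exceptional states. After the upset described in Remark 1, one has $v=0$. The recovery radius is then $\pi$ in place of $\alpha$, and the error never exceeds its initial value.

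## VI. Illustrative Examples

Take gravity and a magnetic field with inclination $75^\circ$, so that $\alpha=15^\circ$, and let $\hat r_i^0=r_i$. The observer (3) corrects every error up to $15^\circ$, with a transient of at most $97.5^\circ$. Some errors arbitrarily close to $15^\circ$ can be trapped, and $\mathcal X$ fills about $42\%$ of $SO(3)$.

For a closed-form example, take $r_1=[1,0,0]^\top$, $r_2=[0,1,0]^\top$, $\rho_1=\rho_2=1$ and $g=[2,2,-2]^\top$. Then $s_1=s_2=d=2$ and $\vartheta_0\approx147.8^\circ$. In the limit $T_1\to0$, $k_r\to1$, the matrix $H$ is constant on $[0,T_2)$ and annihilates $e_0$ afterwards. Diagonalizing it gives, with $x=k_oT_2/\sqrt{13}$,

$$
\langle\ell,1+g\rangle=\frac{e^{-k_oT_2}}{5}\left(4\sqrt{13}\sinh2x+8\cosh2x-\sqrt{13}\sinh3x-3\cosh3x\right).
$$

This changes sign at $k_oT_2\approx4.40$. For $k_o=15$, the trapping period is about $0.29$ s. By continuity, a nearby zero persists for small $T_1>0$ and $k_r$ close to $1$.

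## VII. Conclusion

For the non-switching observer of [1], almost global convergence holds for each schedule but not simultaneously for all admissible schedules once there is jitter. From $\hat r_i^0=r_i$, the largest radius guaranteed for all tunings and schedules is exactly $\alpha$. Storing a pending correction removes the dependence of the exceptional set on the schedule and keeps the estimate continuous. We have not determined the recovery radius for prescribed weights when $N\ge3$, where it may exceed $\alpha$. For $N=2$, the set of errors that can be trapped may be larger than $\mathcal X$.

## Appendix A. Proof of Proposition 1

By (4), a continuous unit quaternion $p(t)$ representing $\tilde R(t)$ satisfies $\dot p=-\frac{k_o}{2}p\,\sigma_R$. Since $p\hat r_i=c_ip$ and $\hat r_i\times r_i=\hat r_ir_i+\hat r_i^\top r_i$, the difference $\dot p-Hp$ is a real multiple of $p$. Thus $p(t)$ is a positive multiple of $\Phi(t,0)p(0)$.

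Write $H(t)=H_\infty+D(t)$, where

$$
H_\infty=-k_o\begin{bmatrix}0&0\\0&\bar A\end{bmatrix},\quad \bar A=\sum_i\rho_i(I_3-r_ir_i^\top),\quad D(t)=-\frac{k_o}{2}\sum_i\rho_ia_i(t)L(\tilde r_i^0,r_i).
$$

Assumption 1 makes $\bar A$ positive definite, and Assumption 2 makes $D$ decay exponentially. Since $\|e^{H_\infty t}\|\le1$ for $t\ge0$, Gronwall's inequality gives $\|\Phi(t,s)\|\le\exp\|D\|_{L^1}$ for $t\ge s$. As $H$ is symmetric and $H_\infty e_0=0$, the limit

$$
\ell(s):=\lim_{t\to\infty}\Phi(t,s)^\top e_0=e_0+\int_s^\infty\Phi(t,s)^\top D(t)e_0\,dt
$$

exists. It satisfies

$$
\ell(s)=\Phi(t,s)^\top\ell(t),\qquad \lim_{s\to\infty}\ell(s)=e_0.\tag{12}
$$

Invertibility of $\Phi$ gives $\ell=\ell(0)\ne0$.

Let $z(t)=\Phi(t,0)q$. By (12), $\langle\ell(t),z(t)\rangle=\langle\ell,q\rangle$ for all $t$. If this number is zero, then $|\operatorname{Re}z|/\|z\|\le\|\ell(t)-e_0\|\to0$, and the solution is trapped. Otherwise, $\operatorname{Re}z(t)\to\langle\ell,q\rangle\ne0$. The vector part of $z$ obeys a linear equation with the Hurwitz matrix $-k_o\bar A$ and an exponentially decaying input. It therefore tends to zero exponentially, as does $\tilde r$ by (4). ∎

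We also record the dependence of $\ell$ on the data. Iterating the variation of constants formula gives

$$
\ell=e_0+\sum_{m\ge1}\ \int_{0<t_1<\dots<t_m}e^{H_\infty t_1}D(t_1)e^{H_\infty(t_2-t_1)}\cdots D(t_m)e_0\ dt_1\cdots dt_m.\tag{13}
$$

The $m$-th term has norm at most $\|D\|_{L^1}^m/m!$. Hence $\ell$ is real analytic in $\tilde r^0$. It is also jointly continuous in $\tilde r^0$, the functions $a_i\in L^1$ and the weights $\rho_i\ge0$, by dominated convergence. For a sensor with constant gaps, $a_i\in L^1$ depends continuously on the gap and the first arrival time. For $t_k^i=kT_i$, one has $\|a_i\|_{L^1}=T_i/k_r$, so continuity extends to $T_i=0$ with $a_i\equiv0$.

## Appendix B. Proof of Theorem 1

For fixed schedule and $\tilde r^0$, the trapped unit quaternions form the great sphere $\mathbb S^3\cap\ell^\perp$. Item 1 follows from Fubini's theorem.

For item 2, give sensor $i$ the constant gap $T\in[T_m^i,T_M^i]$ and every other sensor $j$ the gap $T_M^j$. Denote the resulting quantities by $a_i^T$ and $\ell_T$. Take $\tilde r_i^0=\epsilon u$ with $u\times r_i\ne0$, and $\tilde r_j^0=0$ for $j\ne i$. By (13), $\operatorname{Re}\ell_T=1+O(\epsilon)$, and the vector part of $\ell_T$ is

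$$
\frac{\epsilon k_o\rho_i}{2}B_T(u\times r_i)+O(\epsilon^2),\qquad B_T:=\int_0^\infty a_i^T(t)e^{-k_o\bar At}\,dt.
$$

The difference $a_i^{T_M^i}-a_i^{T_m^i}$ is nonnegative, and it is positive on an interval. Hence $B_{T_M^i}-B_{T_m^i}$ is positive definite. It follows that $\ell_{T_m^i}$ and $\ell_{T_M^i}$ are linearly independent for small $\epsilon\ne0$. Their Gram determinant is analytic in $\tilde r^0$, so they are independent for almost every $\tilde r^0\in\mathbb R^{3N}$.

For each such $\tilde r^0$, the inequality

$$
\langle\ell_{T_m^i},q\rangle\,\langle\ell_{T_M^i},q\rangle<0\tag{14}
$$

defines a nonempty open set of rotations $\mathcal R(q)$. On this set, the intermediate value theorem gives an admissible $T$ with $\langle\ell_T,q\rangle=0$. The corresponding solution is trapped. Condition (14) is open jointly in $(\tilde R^0,\tilde r^0,\tau^0)$, so these initial states are not contained in a null set. ∎

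## Appendix C. Proof of Theorem 2

Write $\tilde R^0=Q=\mathcal R(q)$ with $q=1+g$ and $\|g\|\le\tan(\alpha/2)$. Since $c_i=(1-a_i)r_i+a_iQr_i$, one has

$$
H(t)=k_o\sum_i\rho_i\left((1-a_i)P(r_i,r_i)+a_iP(Qr_i,r_i)-I_4\right).\tag{15}
$$

For $r\in\mathcal V:=\{\pm r_1,\dots,\pm r_N\}$, define

$$
\eta(r):=\operatorname{arsinh}(g^\top r),\qquad x(r):=1+e^{\eta(r)}r,\qquad y(r):=q\left(1+e^{-\eta(r)}r\right).
$$

Since $\eta$ is odd, $x(r_i),x(-r_i)$ form an orthogonal basis of the range of $P(r_i,r_i)$. Likewise, $y(r_i),y(-r_i)$ form an orthogonal basis of the range of $P(Qr_i,r_i)$. Let $\mathcal K$ be the closed convex cone generated by all these vectors.

*Step 1: The generators have nonnegative inner products.* Let $r,r'\in\mathcal V$, and put $\eta=\eta(r)$ and $\eta'=\eta(r')$. Let $\beta\in[0,\pi]$ be the angle between $r$ and $-r'$. Either $\beta=0$ or $\beta\ge\alpha$. First,

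$$
\langle x(r),x(r')\rangle=1-e^{\eta+\eta'}\cos\beta,\qquad \langle y(r),y(r')\rangle=\|q\|^2\left(1-e^{-\eta-\eta'}\cos\beta\right).
$$

Both vanish if $\beta=0$, and both are positive if $\beta\ge\pi/2$. If $\alpha\le\beta<\pi/2$, then

$$
\begin{aligned}
2\sinh\frac{|\eta+\eta'|}{2}&\le|\sinh\eta+\sinh\eta'|=|g^\top(r+r')|\le2\tan\frac\beta2\sin\frac\beta2\\
&=\frac{1-\cos\beta}{\cos(\beta/2)}\le\frac{1-\cos\beta}{\sqrt{\cos\beta}}=2\sinh\left(\frac12\ln\frac1{\cos\beta}\right).
\end{aligned}
$$

Thus $e^{|\eta+\eta'|}\cos\beta\le1$, and both products are again nonnegative.

For the mixed products, expand

$$
y(r')=e^{-\eta'}\cosh\eta'+g+e^{-\eta'}(r'+g\times r').\tag{16}
$$

The identity $e^{-\eta}\cosh\eta'+e^{\eta'}\sinh\eta=\cosh(\eta+\eta')$ gives

$$
\begin{aligned}
e^{\eta'-\eta}\langle x(r),y(r')\rangle&=\cosh(\eta+\eta')-\cos\beta+g^\top(r'\times r)\\
&\ge1-\cos\beta-\|g\|\sin\beta\ \ge\ 0.
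\end{aligned}
$$

The last inequality is immediate for $\beta\in\{0,\pi\}$. Otherwise it follows from $\|g\|\le\tan(\beta/2)$.

*Step 2: Invariance.* Expand each projection in (15) in its orthogonal basis of generators. By Step 1, it maps $\mathcal K$ into itself. The same holds for $H(t)+k_o\sum_i\rho_iI_4$ and, by the power series, for its exponential over any positive time. As $H$ is piecewise constant, $\Phi(t,0)\mathcal K\subset\mathcal K$. Moreover, $q\in\mathcal K$, because $e^{\eta}y(r)+e^{-\eta}y(-r)=2q\cosh\eta$.

*Step 3: Aperture.* Put $h=\vartheta_0/2$. Then

$$
e^{|\eta|}\le\tan h+\sec h=\tan\left(\frac\pi4+\frac h2\right),
$$

so $x(r)$ makes an angle of at most $\pi/4+h/2$ with $e_0$. The same bound gives $e^{-2\eta}\ge(1-\sin h)/(1+\sin h)$. By (16),

$$
\frac{\operatorname{Re}y(r)}{\|y(r)\|}=\frac{\cos h}{2}\sqrt{1+e^{-2\eta}}\ge\sqrt{\frac{1-\sin h}{2}}=\cos\left(\frac\pi4+\frac h2\right).
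$$

The circular cone about $e_0$ with this half-angle is convex, so it contains $\mathcal K$. This proves (6). The solution is therefore not trapped, and Proposition 1 gives exponential convergence. ∎

## Appendix D. Proof of Theorem 3 and Corollary 1

*Step 1: Volume.* Choose coordinates in which the two lines are spanned by $[\cos\frac\alpha2,\pm\sin\frac\alpha2,0]^\top$. Write $g=[\varrho\cos\varphi,\varrho\sin\varphi,\tan\chi]^\top$ with $\varrho\in\mathbb R$ and $\varphi,\chi\in(-\pi/2,\pi/2)$, which omits only a null set. The angles $\varphi$ and $\chi$ are the arguments, modulo $\pi$, of two complementary coordinate pairs of a unit quaternion. Under $\mu$, they are therefore independent and uniform.

Suppose that $|\varphi|<(\pi-\alpha)/2$. The signs that make $s_1,s_2$ positive give $r_1^\top r_2=\cos\alpha$. For the ordering with the larger $d$,

$$
d=\cos\alpha+\sin\alpha\tan|\chi|,\qquad \max\left\{\frac{s_1}{s_2},\frac{s_2}{s_1}\right\}=\cos\alpha+\sin\alpha\tan\left(|\varphi|+\frac\alpha2\right).
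$$

So (7) reads $|\chi|>|\varphi|+\alpha/2$, a region of area $(\pi-\alpha)^2/2$. The remaining values of $\varphi$, measured from the other bisector, give the same calculation with $\pi-\alpha$ in place of $\alpha$. Adding the areas and dividing by $\pi^2$ gives $\mu(\mathcal X)$. In both regions $\|g\|>\tan(\alpha/2)$. Taking $\varphi=0$, $\varrho\downarrow0$ and $\chi\downarrow\alpha/2$ completes the proof of (8).

Now let $\tilde R^0=Q=\mathcal R(q)$ with $q=1+g$, and define

$$
F(g,T_1,T_2):=\langle\ell,q\rangle.
$$

By Appendix A, $F$ is continuous on $\mathbb R^3\times[0,\infty)^2$ and analytic in $g$. Also $F(g,0,0)=F(0,T_1,T_2)=1$.

Let $Q\in\mathcal X$. Changing the sign of $r_i$ leaves (15) unchanged, so after relabeling we may assume (7). Steps 2–4 show that

$$
F(g,0,T)<0\qquad\text{for all large }T.\tag{17}
$$

*Step 2: Leading eigenvectors.* Let $\beta\in(0,\pi)$ be the angle between $r_1$ and $r_2$, and put $n=(r_1\times r_2)/\sin\beta$. For $a\in[0,1]$, define

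$$
c(a):=(1-a)r_2+aQr_2,\qquad K(a):=\rho_1L(r_1,r_1)+\rho_2L(c(a),r_2).
$$

By (1) and (7),

$$
(r_2\times r_1)^\top Qr_2=\frac{2(ds_2-s_1)}{1+\|g\|^2}>0.
$$

Hence $n^\top c(a)<0$ for $a>0$. In spherical coordinates about $r_1$,

$$
c(a)=\|c(a)\|\,\mathcal R\left(e^{\psi r_1/2}e^{\gamma n/2}\right)r_1.
$$

Here $\psi(a)\in(-\pi,0]$ and $\gamma(a)\in(0,\pi)$ are smooth on $[0,1]$, with $\psi(0)=0$ and $\gamma(0)=\beta$.

Conjugating $K(a)$ by left multiplication with $e^{\psi r_1/2}$ reduces it to the case $\psi=0$. In that case, for $\zeta\in\operatorname{span}\{1,n\}\cong\mathbb C$, direct multiplication gives

$$
K\zeta=\Lambda_-\zeta^*,\qquad K(\zeta r_1)=\Lambda_+\zeta^*r_1,\qquad \Lambda_\pm:=\rho_1+\rho_2\|c\|e^{(\gamma\pm\beta)n}.
$$

The eigenvalues are $\pm|\Lambda_-|$ and $\pm|\Lambda_+|$, and $|\Lambda_-|>|\Lambda_+|$ because $\sin\gamma\sin\beta>0$. The largest eigenvalue of $K(a)$ is thus simple, with the smooth unit eigenvector

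$$
p(a)=e^{\psi r_1/2}e^{\phi n/2},\qquad \phi:=\arg\Lambda_-.
$$

The angle $\phi$ lies between $0$ and $\gamma-\beta$, hence in $(-\beta,\pi-\beta)$. Consequently, for all $a,a'\in[0,1]$,

$$
\langle p(a),p(a')\rangle=\cos\frac{\psi(a)-\psi(a')}{2}\cos\frac{\phi(a)-\phi(a')}{2}>0.\tag{18}
$$

Since $p(0)=e_0$, this also gives $\operatorname{Re}p(1)>0$.

*Step 3: $\langle p(1),q\rangle<0$.* Let $U=[e_0\ \ r_1]$ and $V=[q\ \ qr_2]/\|q\|$. These $4\times2$ matrices have orthonormal columns, and

$$
G:=U^\top V=\frac1{\|q\|}\begin{bmatrix}1&-s_2\\ s_1&d\end{bmatrix}.
$$

With $W=[\sqrt{\rho_1}\,U\ \ \sqrt{\rho_2}\,V]$, one has $K(1)=2WW^\top-(\rho_1+\rho_2)I_4$. Hence $(\xi,\xi'):=W^\top p(1)\in\mathbb R^2\times\mathbb R^2$ is a leading eigenvector of $W^\top W$. Among vectors of the same norm, it maximizes

$$
\rho_1\|\xi\|^2+\rho_2\|\xi'\|^2+2\sqrt{\rho_1\rho_2}\,\xi^\top G\xi'.
$$

Since $G\ne0$, both $\xi$ and $\xi'$ are nonzero, and their directions form a leading singular pair of $G$. In particular, $\xi$ is a positive multiple of $G\xi'$.

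The off-diagonal entry of $GG^\top$ has the sign of $s_1-ds_2<0$, so $\xi_1\xi_2<0$. That of $G^\top G$ has the sign of $ds_1-s_2>0$, so $\xi_1'\xi_2'>0$. The second row of $G$ is positive, so $\xi_2$ has the sign of $\xi_1'$. Therefore $\xi_1\xi_1'<0$, which means $\operatorname{Re}p(1)\cdot\langle p(1),q\rangle<0$. Step 2 now gives the claim.

*Step 4: Slow sampling.* Take $(T_1,T_2)=(0,T)$. On $[kT,(k+1)T)$, the matrix $H$ equals a constant symmetric matrix $H_k$, independent of $T$. Its largest eigenvalue is simple, with eigenvector $p_k:=p((1-k_r)^k)$. By (12),

$$
\ell(kT)=e^{TH_k}\ell((k+1)T).
$$

Put $\delta_k=\angle(p_k,p_{k+1})$ and $\theta_k=\angle(\ell(kT),p_k)$. By (18), $\delta_k<\pi/2$. Smoothness of $p$ gives $\sum_k\delta_k<\infty$. Let $\Delta_k>0$ be the gap between the two largest eigenvalues of $H_k$. Then

$$
\theta_k\le\arctan\left(e^{-\Delta_kT}\tan(\theta_{k+1}+\delta_k)\right)\quad\text{whenever }\theta_{k+1}+\delta_k<\pi/2.\tag{19}
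$$

Choose $m$ with $\sum_{k\ge m}\delta_k<\pi/4$. For fixed $T$, one has $\theta_k\to0$ as $k\to\infty$. Backward induction in (19), started at a large index, gives $\theta_{m+1}+\delta_m\le\pi/4$ for every $T$.

Now let $T\to\infty$. By (19), $\theta_m\to0$, and then successively $\theta_{m-1},\dots,\theta_0\to0$. Thus $\ell/\|\ell\|\to p(1)$, and Step 3 proves (17).

*Step 5: Items 1–3.* By (17) and continuity, $F(g,T_1,T_2)<0$ on a nonempty open set of positive periods. For these periods, $\operatorname{Re}z(t)$ starts at $1$ and has the negative limit $F$. It vanishes at a finite time, which proves item 2.

Fix one such pair and put $f(g,s)=F(g,sT_1,sT_2)$. Since $f(g,0)=1$ and $f(g,1)<0$, there is a zero with $0<s<1$. Proposition 1 gives item 1.

For item 3, start from $Q\in\mathcal U$ and put $u_j=(1+\varepsilon)^{-j}$. Choose $J$ with $f(g,u_J)>0$. Each $f(\cdot,u_j)$ is analytic and not identically zero. After a small perturbation of $g$, none of $f(g,u_0),\dots,f(g,u_J)$ vanishes, and the first and last keep their signs. Two consecutive values, with indices $j$ and $j+1$, then have opposite signs on a neighborhood of $g$. Take $T_m^i=u_{j+1}T_i$ and $T_M^i=u_jT_i$, and apply the intermediate value theorem at each point of this neighborhood.

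*Step 6: Corollary 1.* Choose a pair of vectors that attains $\alpha$, and an error in its set $\mathcal X$ of angle less than $\alpha'$. Choose positive periods with $F<0$, and give any remaining sensors arbitrary fixed periods. By continuity in the weights, $\langle\ell,q\rangle<0$ persists when the remaining weights are positive and small. Scaling all periods to zero sends $\langle\ell,q\rangle$ to $1$. Some positive scale therefore traps the solution. ∎

## Appendix E. Proof of Theorem 4

*Step 1: The jump map.* Put $\nu=\|1+v\|\ge1$ and

$$
h:=1-\kappa r_im_i=(1+\kappa m_i^\top r_i)(1+w_i),\qquad u:=h(1+v).
$$

Since $r_i,m_i$ are unit vectors and $\kappa=k_r/\nu^2<1$,

$$
(1+\kappa m_i^\top r_i)(1-w_i^\top v)=\operatorname{Re}u\ge1-\kappa\nu\ge1-k_r.
$$

Thus $1+\kappa m_i^\top r_i\ge1-k_r$ and $1-w_i^\top v\ge(1-k_r)/2$, and the maps are smooth. Moreover, $1+v^+=u/\operatorname{Re}u$, so

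$$
\|v^+\|\le\frac{(1+\kappa)\nu}{1-\kappa\nu}=\frac{\nu^2+k_r}{\nu-k_r}\le\nu+\frac{2k_r}{1-k_r}\le\|v\|+\frac{1+k_r}{1-k_r}.
$$

Summing the exponentially decaying contributions of all jumps gives

$$
\|v(t)\|\le\bar v:=\|v^0\|+\frac{1+k_r}{1-k_r}\sum_i\frac1{1-e^{-k_oT_m^i}}.\tag{20}
$$

*Step 2: Dynamics of $E$.* During flows, $\mathcal R(1+v)$ has a fixed axis and the angle $2\arctan\|v\|$. Both it and $\tilde R$ satisfy $\dot X=-k_oX\sigma_v^\times$. Hence $E$ is constant.

Write $E=\mathcal R(p)$. At a sample of sensor $i$, one has $m_i=E^\top r_i$, so $pm_i=r_ip$. The new error $E^+=E\,\mathcal R(h)^\top$ is represented by

$$
p^+=ph^*=p-\kappa r_ipr_i=\left(I_4+\kappa L(r_i,r_i)\right)p.\tag{21}
$$

Thus $\operatorname{Re}p^+=(1+\kappa)\operatorname{Re}p$, which proves item 1. Outside $\mathcal N$, (21) becomes

$$
g_E^+=g_E-\theta(I_3-r_ir_i^\top)g_E,\qquad \theta=\frac{2\kappa}{1+\kappa}\in[\underline\theta,1),\qquad \underline\theta:=\frac{k_r}{1+\bar v^2}.\tag{22}
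$$

*Step 3: Exponential convergence.* Let $\bar T=\max_iT_M^i$. In each interval $(t,t+\bar T]$, every sensor reports at least once, and there are at most $J:=\sum_i(1+\bar T/T_m^i)$ jumps. Let $g_j$ be the value of $g_E$ before the $j$-th of these jumps. Put $\epsilon_j=\|r_{i_j}\times g_j\|$, where $i_j$ is the reporting sensor. By (22),

$$
\|g_{j+1}\|^2\le\|g_j\|^2-\underline\theta\,\epsilon_j^2,\qquad \|g_{j+1}-g_j\|\le\epsilon_j.
$$

The second inequality gives $\|r_i\times g_1\|\le\sum_j\epsilon_j$ for every $i$. Let $\lambda_*>0$ be the smallest eigenvalue of $\sum_i(I_3-r_ir_i^\top)$. Then

$$
\lambda_*\|g_1\|^2\le\sum_i\|r_i\times g_1\|^2\le NJ\sum_j\epsilon_j^2.
$$

Over each such interval, $\|g_E\|^2$ is therefore multiplied by at most $1-\underline\theta\lambda_*/(NJ)$.

Next, $\|m_i-r_i\|\le2\|g_E\|$ gives $\|w_i\|\le2k_r\|g_E\|/(1-k_r)$. By Step 1, the increment

$$
v^+-v=\frac{w_i+w_i\times v+(w_i^\top v)v}{1-w_i^\top v}
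$$

has norm at most $C'\|g_E\|$, where $C'$ depends only on $k_r$ and $\bar v$. These increments decay exponentially, and $\dot v=-k_ov$ between them. Summing them, with at most $J$ per interval, proves (11). Since $\tilde R=\mathcal R((1+g_E)(1+v))$, strong AGAS follows.

*Step 4: Item 3.* Let $v^0=0$. The claim is trivial if $\vartheta_0:=\vartheta(\tilde R^0)=\pi$, so assume $\vartheta_0<\pi$. Consider the convex cone

$$
\mathcal C=\{z:\operatorname{Re}z\ge\|z\|\cos(\vartheta_0/2)\},
$$

and choose $p^0\in\mathcal C$. By (21) and (22), $p$ remains in $\mathcal C$. The quaternion $z=p(1+v)$ represents $\tilde R$ and starts at $p^0$. At a jump, it is multiplied by the positive scalar $\|h\|^2/\operatorname{Re}u$. During a flow, $\dot z=-k_o(z-p)$, so it moves along a segment toward $p\in\mathcal C$. Hence $z(t)\in\mathcal C$ for all $t$. ∎

## References

[1] M. Wang and A. Tayebi, "Nonlinear attitude estimation using intermittent and multi-rate vector measurements," *IEEE Trans. Autom. Control*; arXiv:2210.11510.

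[2] G. Wahba, "A least squares estimate of satellite attitude," *SIAM Review*, 1965.

[3] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, 2008.

[4] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, 2000.

[5] S. Berkane, A. Abdessameud, and A. Tayebi, "On the design of globally exponentially stable hybrid attitude and gyro-bias observers," arXiv:1605.05640.

[6] A. Khosravian, J. Trumpf, R. Mahony, and T. Hamel, "Recursive attitude estimation in the presence of multi-rate and multi-delay vector measurements," *Proc. American Control Conf.*, 2015.

[7] S. Berkane and A. Tayebi, "Attitude estimation with intermittent measurements," *Automatica*, 2019.

[8] M. Bhatt, A. K. Sanyal, and S. Sukumar, "Asymptotically stable optimal multi-rate rigid body attitude estimation based on Lagrange-d'Alembert principle," arXiv:2008.04104.

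[9] D. Angeli, "An almost global notion of input-to-state stability," *IEEE Trans. Autom. Control*, 2004.

[10] D. Angeli and L. Praly, "Stability robustness in the presence of exponentially unstable isolated equilibria," *IEEE Trans. Autom. Control*, 2011.

[11] M. Wang and A. Tayebi, "Nonlinear attitude estimation using intermittent linear velocity and vector measurements," arXiv:2109.10872.

[12] M. Nyoba Tchonkeu, S. Berkane, and T. Hamel, "Pitot-aided attitude and air velocity estimation with almost global asymptotic stability guarantees," arXiv:2602.08273.

[13] F. Ferrante, F. Gouaisbaut, R. G. Sanfelice, and S. Tarbouriech, "State estimation of linear systems in the presence of sporadic measurements," *Automatica*, 2016.

[14] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems*. Princeton University Press, 2012.

[15] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," *Proc. American Control Conf.*, 2006.

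[16] S. Berkane and A. Tayebi, "On deterministic attitude observers on the special orthogonal group SO(3)," arXiv:1603.09228.

[17] M. D. Shuster and S. D. Oh, "Three-axis attitude determination from vector observations," *J. Guidance and Control*, 1981.

[18] U. Helmke and J. B. Moore, *Optimization and Dynamical Systems*. Springer, 1994.

[19] S. Berkane and A. Tayebi, "On the design of attitude observers on the special orthogonal group SO(3)," arXiv:1606.06208.

[20] G. Herzberg and H. C. Longuet-Higgins, "Intersection of potential energy surfaces in polyatomic molecules," *Discussions of the Faraday Society*, 1963.
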